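# How Much Can Feedback Matter in Dynamic Contests?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the prize money the players of a multi-stage all-pay auction can keep when interim feedback is unrestricted. The players are symmetric, costs are linear, and the prizes are commonly known. With $n$ players, $k<n$ identical prizes and at least three stages, the largest equilibrium share is exactly
$$\nu(\nu-1)\Big[\big(\tfrac{\nu}{\nu-1}\big)^{1/(2\nu-1)}-1\Big],\qquad \nu=n/k.$$
This share always exceeds one half, and for two players it is $2(\sqrt[3]{2}-1)\approx 0.52$. Every smaller share can be obtained with feedback that is public and deterministic. Suitably graded prizes hold the share to order $1/n$ under every policy, and with three or more stages this order is optimal. With two stages, random public feedback can already create rents, but the bound cannot be approached.

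## 1 Introduction

Many contests run for some time, and their organizers speak while they run. A sponsor of a research prize reviews milestones, a platform updates its leaderboard, and a firm appraises the candidates for a promotion. Such reports can intensify competition. They can also tell contestants how hard they are expected to work, and let them check that their rivals have done as expected.

Goel, Yan and Zeidel [10] find that feedback has no effect on revenue in a natural benchmark. Two players bid over two stages for a prize of known common value. In between, each learns which cell of a fixed partition contains her rival's bid. If every cell has a smallest element, then every sequential equilibrium with pure first-stage bids leaves both players with nothing. The same holds when only the players' ranks are announced.

This paper asks how far that irrelevance can fail. We let the auctioneer commit to any rule for sending messages, and we compute the largest rent that the players can obtain. With two players and at least three stages, the answer is $2(\sqrt[3]{2}-1)$ times the prize. Expected bids therefore always cover $3-2^{4/3}\approx48\%$ of the prize, and nothing more is guaranteed. We find the exact answer for any number of players and identical prizes. It can be approached by deterministic public announcements, so neither noise nor secrecy is responsible for it.

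In a dynamic auction, a player can always add to her bid at the last moment, unobserved. Bidding too little, on the other hand, can be exposed while her rivals still have time to react. We show that with three or more stages only the first kind of deviation constrains the outcome, and we then find the cheapest outcome that resists it. In that outcome, the losers sometimes make positive bids.

The effect of feedback depends strongly on the prizes. With three or more stages, some policy leaves the players half of the top prize, whatever the prize vector. If the prizes are convex and go to a small fraction of the field, no policy leaves them much more. An auctioneer who cannot control what the players learn thus risks more than half of her budget with identical prizes, but only a fraction of order $1/n$ with well-graded ones.

### Literature review

In the symmetric one-shot all-pay auction with a last prize of zero, rents are fully dissipated for every prize vector (Baye, Kovenock and de Vries [4], Barut and Kovenock [3]). Goel, Yan and Zeidel [10] present their theorem as a counterpart of this fact for feedback. We show that under general feedback both the policy and the prizes matter.

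Pavlov [15] is the other closely related paper. He shows that correlated equilibria of the one-shot auction with two bidders and no reserve price give the Nash payoffs, whereas three or more symmetric bidders can do better. Our two-player rents therefore cannot come from correlation alone. Our upper bounds also apply to correlated equilibria, since these satisfy Definition 1 below.

Work on feedback design has mostly sought policies that raise effort when output is random (Aoyagi [1], Ederer [6], Mihm and Schlapp [13], Ely, Georgiadis, Khorasani and Rayo [7]). We instead bound outcomes across all policies. For one-shot first-price auctions, Bergemann, Brooks and Morris [5] minimize revenue over information about values, and Feldman, Lucier and Nisan [8] minimize it over coarse correlated equilibria.

We borrow several tools. The use of upward deviations to bound revenue follows [5], and the proof of Theorem 2 uses their uniform upward deviation. Recommending actions and punishing disobedience is standard in games with communication (Forges [9], Myerson [14]). Replacing private recommendations with a deterministic public message is an idea of Lehrer and Sorin [12], and we also use jointly controlled lotteries (Aumann and Maschler [2]). The added difficulty here is that the players' only inputs to the message are bids, which are costly and count toward winning.

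Section 2 sets up the model, Section 3 contains the results, and Section 4 concludes. Proofs omitted from the text are in the Appendix.

## 2 Model

### 2.1 Multi-stage all-pay auction

There are $n\ge2$ players, $T\ge2$ stages, and prizes $v_1\ge\dots\ge v_n=0$ with sum $V>0$. In each stage $t$ the players simultaneously choose bids $b_{it}\ge0$. They are ranked by their total bids $b_i=\sum_t b_{it}$, with ties broken uniformly at random, and the player in place $j$ receives $v_j$.

Write $b=(b_1,\dots,b_n)$, and let $P_i(b)$ be player $i$'s expected prize. Her utility is $P_i(b)-b_i$. The auction has *$k$ unit prizes* if $v_1=\dots=v_k=1$ and $v_{k+1}=0$, where $1\le k<n$.

The auction of [10] has $n=T=2$ and one unit prize, and it caps each stage bid at 1. That cap would affect neither Theorem 1 nor the example in Section 3.6, whose proofs need no larger stage bid.

### 2.2 Feedback policy

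The auctioneer commits in advance to a *feedback policy*. After each stage $t<T$, the policy sends each player a message from a standard Borel space. The joint distribution of the messages is a measurable function of all earlier bids and messages. A player observes only her own bids and messages.

A policy is *public* if all players receive the same message. It is a *public partition* if, in addition, the message is a deterministic function of the bids so far. Such a policy partitions the set of bid histories and announces the realized cell. The partition policies of [10] are the case in which the cells are products $S_1\times S_2$ of cells of a single partition.

### 2.3 Equilibrium

Our upper bounds on rents hold for every Nash equilibrium, pure or mixed. The equilibria that we construct are perfect Bayesian (PBE): strategies are optimal after every history, and beliefs obey Bayes' rule where it applies. The constructions do not rely on a choice of off-path beliefs, because a player learns of a rival's deviation only when all cumulative bids are published.

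### 2.4 Total equilibrium bids

Let $u_i$ be player $i$'s equilibrium payoff. The players' *rent* is
$$R=\sum_i u_i=V-\mathbb E\sum_i b_i,$$
and the auctioneer's profit is $-R$. A player can always abstain, so $R\ge0$. We use the last expression to define the rent of any distribution of total bids.

## 3 Theoretical Results

We first state the main theorem and develop the three propositions behind it. We then turn to general prizes and to the two-stage auction.

### 3.1 The range of rents

For $\nu>1$, let
$$L(\nu)=\nu(\nu-1)\left[\Big(\frac{\nu}{\nu-1}\Big)^{\frac1{2\nu-1}}-1\right].$$

**Theorem 1.** *Suppose there are $k$ unit prizes, and let $\nu=n/k$.*

1. *For every $T$, every feedback policy and every Nash equilibrium, $0\le R\le kL(\nu)$.*
2. *If $T\ge3$, some policy with private messages has a PBE with $R=kL(\nu)$.*
3. *If $T\ge3$, every number in $[0,kL(\nu))$ is the rent of a PBE under some public partition.*

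The share $L(\nu)$ tends to $1/2$ as $\nu\to\infty$ and to $1$ as $\nu\to1$. Some values are shown below.

| Players per prize, $\nu$ | 1.01 | 1.1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Largest share kept by the players, $L(\nu)$ | 0.922 | 0.701 | 0.549 | 0.520 | 0.507 |

### 3.2 Equilibrium characterization

No message follows the last stage. Knowing her own total, a player must therefore be unwilling to raise it while her rivals' totals stay fixed.

**Definition 1.** A distribution of total bids is *stable* if, for each player $i$, almost surely,
$$\mathbb E\big[P_i(b_i+\eta,b_{-i})-P_i(b)\mid b_i\big]\le\eta\qquad\text{for all }\eta>0 .$$

**Proposition 1.** *Under any policy, the distribution of total bids in a Nash equilibrium is stable. Conversely, if $T\ge3$, every stable distribution on $[0,v_1]^n$ arises in a PBE under some policy.*

For the converse, the auctioneer gives each player a private target after stage 1 and conducts an audit after stage $T-1$. If anyone has missed her target, all cumulative bids are published. The last stage is then an all-pay auction with known head starts, in which nobody earns a positive overall payoff.

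### 3.3 The cheapest stable distribution

Suppose there are $k$ unit prizes. A natural candidate has the losers bid zero and the winners make a common bid that is uniform on $(0,1)$. This distribution is stable, and it leaves the players half of the prize money.

It can be improved. A winner with a small target has no wish to raise her bid, so her constraint is slack. The auctioneer can use this slack by occasionally giving the same small target to the losers and placing the winners slightly above them. A player with that target does not know her role, and the added outcomes are cheap. The new winners in turn provide cover for losers with somewhat larger targets.

The following distribution exhausts these possibilities. Put $N=\nu-1$ and $\rho=(\nu/N)^{2/(2\nu-1)}$. For $r\in[1,\rho]$, define
$$q(r)=\frac{\nu^2r^{-N}-N^2r^{\nu}}{2\nu-1},\qquad p(r)=1-q(r),$$
$$h(r)=1-\frac{N^2}{\nu}\big(\rho^\nu-r^\nu\big),\qquad \ell(r)=h(r)-p(r).$$
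The function $q$ decreases from 1 to 0, and differentiation gives
$$h'(r)=N^2r^N,\qquad \ell'(r)=-Nq(r)/r. \tag{1}$$
Let $a=h(1)=\ell(1)$. As $r$ rises from 1 to $\rho$, the interval $[\ell(r),h(r)]$ grows from the point $a$ to $[0,1]$. Since $\rho^\nu=(\nu/N)\sqrt\rho$, we have
$$na=k\big(1-L(\nu)\big). \tag{2}$$

**Definition 2.** The *extremal distribution* is generated as follows.

1. Set $r=\rho$ with probability $\rho^{-1/2}$. The remaining probability has density $\sqrt\rho\,p(r)/r^2$ on $(1,\rho)$.
2. Choose $k$ winners uniformly at random. They make a common bid, drawn uniformly from $(\ell(r),h(r))$.
3. All other players bid $\ell(r)$.

**Proposition 2.** *With $k$ unit prizes, every stable distribution has rent at most $kL(\nu)$. The extremal distribution is stable and attains this bound. In any stable distribution that attains it, the winners make a common bid, and the joint law of this bid and a randomly chosen loser's bid is as in Definition 2.*

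The natural candidate above is not of this form, so $L(n/k)>1/2$. With two players, the loser in the extremal distribution bids zero with probability $2^{-1/3}\approx0.79$. Otherwise she bids a positive amount below $a\approx0.24$.

### 3.4 Public feedback

A public announcement can carry private targets if each player's stage 1 bid serves as her encryption key. But keys are costly, and a player must be willing to randomize over them. We arrange this by replacing the lowest targets with small random targets, all of which yield a payoff of exactly zero. The size of a key affects only which of these small targets its owner may receive.

**Proposition 3.** *With $k$ unit prizes and $T\ge3$, every number in $[0,kL(\nu))$ is the rent of a PBE under some public partition.*

*Proof of Theorem 1.* Equilibrium distributions are stable by Proposition 1, so part 1 follows from Proposition 2. The extremal distribution is stable and lies in $[0,1]^n$, so the converse in Proposition 1 gives part 2. Part 3 is Proposition 3. ∎

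### 3.5 Prize structure

We now allow any prize vector, and write $d_j=v_j-v_{j+1}$. The prizes are *convex* if $d_j$ is nonincreasing in $j$.

**Theorem 2.**

1. *For any prize vector and $T\ge3$, some policy has a PBE with $R=v_1/2$.*
2. *Suppose $(n-j)d_j$ is nonincreasing in $j$, as it is for convex prizes. Then for every $T$, every policy and every Nash equilibrium,*
$$R\le\frac12\sum_{j=1}^{n-1}\frac{n}{n-j}\,d_j .$$

If $T\ge3$ and convex prizes go only to the top $k$ places, the largest rent therefore lies between $\frac{v_1}2$ and $\frac n{n-k}\cdot\frac{v_1}2$. The theorem also tells us, up to a constant factor, how well prizes can protect the auctioneer.

**Corollary 1.** *Let $T\ge3$. For every prize vector, some policy has a PBE with $R/V\ge\frac1{2(n-1)}$. For the prizes $k,k-1,\dots,1,0,\dots,0$ with $k=\lfloor n/2\rfloor$, every Nash equilibrium under every policy has $R/V\le\frac4{n+2}$.*

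*Proof.* The first claim follows from $V\le(n-1)v_1$. For the second, $V=k(k+1)/2$ and $R\le nk/(2(n-k))$, while $(n-k)(k+1)\ge n(n+2)/4$. ∎

### 3.6 Two stages

With two stages, the auctioneer cannot both assign targets and audit them. Irrelevance still fails, but by less.

**Proposition 4.** *Let $T=2$.*

1. *With two players and one unit prize, some random public policy has a PBE with $u_1=1/36$ and $u_2=0$.*
2. *With $n$ players and $k$ unit prizes, the supremum of $R$ over all policies and Nash equilibria is strictly below $kL(n/k)$.*

The example in part 1 uses the same auction as [10]. It lies outside their theorem because its message depends on both bids and on chance, and because the players mix in stage 1.

## 4 Conclusion

In a symmetric all-pay auction with identical prizes and at least three stages, feedback can leave the players any share of the prize money from zero to $L(n/k)$, and no more. The limit comes from a single deviation that no policy can observe: a last-moment increase in one's bid. Suitably graded prizes make that deviation attractive at many ranks, and so nearly restore irrelevance in large contests.

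Several questions remain open. We have not determined the largest rent with two stages, whether a public partition can attain $kL(n/k)$ exactly, or the optimal constant in Corollary 1. The two-stage example uses few first-stage bids and few messages, so it could also be tried in a laboratory design like that of [10].

## Appendix: Proofs for Section 3

### A.1 Two lemmas

Let $b_{(j)}$ be the $j$-th highest total bid. Call $b$ *tied* if $b_{(j)}=b_{(j+1)}$ for some $j$ with $v_j>v_{j+1}$. Each $P_i$ is locally constant at profiles that are not tied, and is nondecreasing in $b_i$ everywhere.

**Lemma 1.** *Let distributions $\mu^m$ of total bids converge weakly to $\mu$. Suppose that for each dyadic $\eta\in(0,1)$ and all large $m$, no player gains under $\mu^m$ by always adding $\eta$ to her total. Then $\mu$ gives probability zero to tied profiles.*

*Proof.* Let $\delta$ be the smallest positive prize gap. Let $O_\eta$ be the open set on which $b_{(j)}-b_{(j+1)}<\eta$ for some $j$ with $v_j>v_{j+1}$. On $O_\eta$, adding $\eta$ raises the prize of the player in place $j+1$ by at least $\delta$. Adding $\eta$ never lowers one's own prize. Summing over players gives $\delta\,\mu^m(O_\eta)\le n\eta$. Since $O_\eta$ is open, $\mu(O_\eta)\le n\eta/\delta$. Every $O_\eta$ contains all tied profiles, so the claim follows as $\eta\to0$. ∎

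**Lemma 2.** *Suppose the cumulative bids $x\in\mathbb R^n_+$ are commonly known before the last stage, and the players choose totals $b_i\ge x_i$ independently. This game has a Nash equilibrium, and in each one every overall payoff is at most zero. Each player's best equilibrium payoff is upper semicontinuous in $x$, and is attained by an equilibrium depending measurably on $x$.*

*Proof.* **Existence.** Restrict last-stage bids to multiples of $2^{-m}$ in $[0,v_1+1]$, and take an equilibrium of this finite game. It uses no last-stage bid above $v_1$. Pass to a weakly convergent subsequence. By Lemma 1, the equilibrium payoffs converge to the payoffs of the limit.

If $z>x_i$ is not an atom of any rival's limit distribution, then the payoffs from grid totals tending to $z$ converge to the payoff from $z$. Hence $z$ is not a profitable deviation in the limit. Every $z\ge x_i$ is a decreasing limit of such totals, and $P_i$ is nondecreasing in $b_i$. The limit is therefore an equilibrium.

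The same argument applies to equilibria at states $x^m\to x$. It shows that the equilibrium correspondence has a closed graph on which payoffs are continuous. Last-stage bids lie in the compact set $[0,v_1]$, so upper semicontinuity follows, and a measurable selection exists by the standard theorem.

**Payoffs.** Suppose $u_i>0$, and let $M$ be the top of the support of $b_i$. Take $j\ne i$ with $x_j\le M$, and let $C$ count the players other than $i$ and $j$ who bid more than $M$. Any total $z\le M$ gives player $i$ at most $\mathbb E v_{1+C}-z$, so $u_i\le\mathbb Ev_{1+C}-M$. Player $j$ can secure arbitrarily close to this amount by bidding just above $M$. Thus $u_j\ge u_i>0$.

Let $\underline b$ be the lowest point of any player's support. Every player whose support contains $\underline b$ has $x_j\le M$, and so has a positive payoff.

If nobody has an atom at $\underline b$, such a player's bids near $\underline b$ finish last with probability tending to one, which is a contradiction. Otherwise, let $A$ be the set of players with an atom there. With positive probability they all bid $\underline b$ and occupy the last $|A|$ places. By Lemma 1, applied to a constant sequence, these places all carry the prize zero. A bid of $\underline b$ then earns nothing for a member of $A$, which is again a contradiction. ∎

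### A.2 Proof of Proposition 1

Fix a Nash equilibrium, a rational $\eta>0$ and a Borel set $S$. Player $i$ can follow her strategy but add $\eta$ to her last bid whenever her total would lie in $S$. This does not change $b_{-i}$. Since $S$ is arbitrary, the inequality in Definition 1 holds almost surely for all rational $\eta$. Monotonicity extends it to all $\eta$.

For the converse, consider the following policy.

* **Targets.** After stage 1, draw $\tau$ from the given stable distribution, independently of the bids, and tell each player $i$ her target $\tau_i$.
* **Audit.** After stage $T-1$, announce "on target" if every cumulative bid equals its target. Otherwise publish all cumulative bids and name the lowest-indexed player who missed.

Nothing else is announced. Each player waits until stage $T-1$ and then brings her cumulative bid to her target. After "on target" she adds nothing. After publication, the players use the equilibrium of Lemma 2 that is best for the named player.

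We check optimality backward. For a player who has met her target, "on target" carries no news. Stability therefore makes it optimal to add nothing in stage $T$.

Applying stability to totals just above $v_1$ gives $\mathbb E[P_i(\tau)\mid\tau_i]-\tau_i\ge0$. Missing the target yields at most zero by Lemma 2, so meeting it is optimal whenever it is feasible. Bidding before stage $T-1$ only removes options.

It remains to specify the play of someone who has already overshot her target. She waits until stage $T-1$ and then chooses a bid that maximizes her expected payoff after publication. She need only consider additional bids in $[0,v_1]$. Her objective is upper semicontinuous by Lemma 2 and Fatou's lemma, so a maximizer exists and can be chosen measurably. ∎

### A.3 Proof of Proposition 2

**Step 1: An identity.** Define $\varphi$ on $[0,\infty)$ by
$$\varphi(\ell(r))=\frac{h(r)-a}{N}=\frac N\nu(r^\nu-1)\quad\text{for }r\in[1,\rho],\qquad \varphi(z)=a-z\quad\text{for }z\ge a .$$
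This function is continuous and strictly decreasing. For $y\ge z$, let
$$K(z,y)=\max\{N\varphi(z)+\varphi(y),\,0\}.$$
If $z\ge a$, then $K(z,\cdot)=0$. If $z=\ell(r)$, then $K(z,\cdot)$ decreases strictly until it reaches zero at $h(r)$. We claim that
$$\int_z^\infty K(z,y)\,dy=N\big(\varphi(z)+z-a\big). \tag{3}$$

Both sides vanish for $z\ge a$. For $z=\ell(r)$, equation (1) shows that the derivative of the left side with respect to $r$ is
$$-\nu\,\varphi(\ell)\,\ell'+h'p=N^2(r^\nu-1)\frac qr+N^2r^N(1-q)=N^2\Big(r^N-\frac qr\Big).$$
This equals $h'+N\ell'$, the derivative of the right side. The two sides agree at $r=1$, which proves (3).

**Step 2: The bound.** Take a stable distribution. We may assume that it has finite means. Let $w=b_{(k)}$, and call a player a loser if she receives no prize after ties are broken. Any total above $w$ would win her a prize, so stability implies
$$\Pr[i\text{ loses},\ w<y\mid b_i]\le y-b_i\qquad\text{for all }y>b_i. \tag{4}$$

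Integrate (4) against the nonnegative measure $-d_yK(b_i,y)$ on $(b_i,\infty)$. A loser has $b_i\le w$. Using (3), we obtain
$$\mathbb E\big[\mathbf 1\{i\text{ loses}\}\,K(b_i,w)\mid b_i\big]\le N\big(\varphi(b_i)+b_i-a\big). \tag{5}$$

There are $n-k=Nk$ losers, and each of the $k$ winners bids at least $w$. Hence, at every outcome,
$$\sum_{i\text{ loses}}K(b_i,w)\ \ge\ N\sum_{i\text{ loses}}\varphi(b_i)+Nk\,\varphi(w)\ \ge\ N\sum_{i=1}^n\varphi(b_i). \tag{6}$$
Sum (5) over players, take expectations, and apply (6). The terms in $\varphi$ cancel, leaving $\mathbb E\sum_ib_i\ge na$. By (2), the rent is at most $kL(\nu)$.

**Step 3: Attainment.** Using $\rho^\nu=(\nu/N)\sqrt\rho$, we find
$$\int_1^\rho\frac{q(r)}{r^2}\,dr=1-\frac{\nu\rho^{-\nu}+N\rho^N}{2\nu-1}=1-\rho^{-1/2}.$$
It follows that $\int_1^\rho\sqrt\rho\,p(r)r^{-2}\,dr=1-\rho^{-1/2}$, so Definition 2 describes a probability distribution.

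Fix $z=\ell(r)\in(0,a)$. The interval $(\ell(s),h(s))$ has length $p(s)$, and it contains $z$ exactly when $s>r$. The density of the winning bid at $z$ is therefore
$$\omega(z)=\rho^{-1/2}+\int_r^\rho\frac{\sqrt\rho}{s^2}\,ds=\frac{\sqrt\rho}{r}.$$
By (1), the density of the losing bid at $z$ is
$$\frac{\sqrt\rho\,p}{r^2|\ell'|}=\frac{p\,\omega(z)}{Nq}.$$

A given player is $N$ times as likely to be a loser as a winner. Conditional on bidding $\ell(r)$, she therefore loses with probability $p(r)$. This also holds at the bid zero, where $p=1$. Given that she loses, $w$ is uniform on an interval of length $p(r)$ that starts at her bid. Adding $\eta$ thus raises her winning probability by $\min\{\eta,p(r)\}$. A player who bids at least $a$ wins for sure. Hence the distribution is stable.

Moreover, (4) is an equality for $y\in(\ell(r),h(r))$, so (5) is an equality. Both inequalities in (6) are equalities too, because $w\le h(r)$ and all winners bid $w$. The rent is therefore $kL(\nu)$.

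**Step 4: Uniqueness.** Suppose a stable distribution attains the bound. Then (5) and (6) hold with equality almost surely.

Equality in (6) means that all winners bid $w$, and that each loser bids some $\ell(r)$ with $w\le h(r)$. By (4), a loser almost never has $b_i=w$, so losers bid less than $a$. Equality in (5), together with monotonicity in $y$, makes (4) an equality on $(\ell(r),h(r))$. Letting $y\downarrow h(r)$ in (4) excludes an atom at $h(r)$. Thus a player bidding $\ell(r)$ loses with probability $p(r)$, and in that event $w$ is uniform on $(\ell(r),h(r))$.

Let $\lambda$ be the law of a randomly chosen loser's bid, and regard $p,q,r$ as functions of that bid. The winning bid then has a density, which on $(0,a)$ is $\omega(z)=\int_{[0,z)}p^{-1}\,d\lambda$. The conditional losing probability gives $Nq\,d\lambda=p\,\omega\,dz$ on $(0,a)$. Hence $\omega'=\omega/(Nq)$, and (1) yields $\omega=C/r$ for a constant $C$.

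This determines $\lambda$ on $(0,a)$, and $\lambda(\{0\})=\omega(0+)=C/\rho$. Since $\lambda$ has mass one, $C=\sqrt\rho$. ∎

### A.4 Proof of Proposition 3

Let $W(u)$ be the probability that at most $k-1$ of $n-1$ independent uniform variables on $(0,1)$ exceed $u$. The function $W$ is an increasing homeomorphism of $[0,1]$. Fix $\varepsilon\in(0,1]$. Let $\lambda$ be the law of the losing bid in the extremal distribution, and put $\omega_\varepsilon=\int_{[0,\varepsilon]}p^{-1}\,d\lambda$.

**Step 1: Instructions.** An instruction is either a number in $(\varepsilon,1)$ or the word "low". Draw a profile of instructions with probabilities proportional to the following weights.

* Each profile of the extremal distribution whose losing bid exceeds $\varepsilon$ keeps its original weight.
* With weight $\omega_\varepsilon(1-\varepsilon)$, a uniformly random set of $k$ players receives a common number, uniform on $(\varepsilon,1)$, and the others receive "low".
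* With weight $\omega_\varepsilon\,\varepsilon N/\nu$, everyone receives "low".

A player who receives a number has that number as her target. A player who receives "low" has target $\varepsilon W(\sigma_i)$, where the $\sigma_i$ are independent and uniform on $(0,1)$.

Conditional on a given player receiving "low", everyone does so with probability $\varepsilon$. For her, a total $z=\varepsilon W(u)$ wins with probability $\varepsilon W(u)=z$. A total $z\in(\varepsilon,1]$ wins with probability $\varepsilon+(z-\varepsilon)=z$. So **every total in $[0,1]$ gives her a payoff of exactly zero**.

At targets in $(\varepsilon,a)$, the densities of the winning and losing bids are those of Section A.3, up to a common normalization. A numerical target of at least $a$ wins for sure. The distribution of targets is therefore stable.

Its rent is continuous in $\varepsilon$, equals zero at $\varepsilon=1$, and tends to $kL(\nu)$ as $\varepsilon\to0$. It remains to implement this distribution with a public partition.

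**Step 2: Keys.** In stage 1, player $i$ draws an integer $J_i\ge1$ with $\Pr[J_i=j]=2^{-j}$ and an independent uniform $\zeta_i\in[0,1)$. She bids
$$\varepsilon W\big(2^{-J_i-1}(1+\zeta_i)\big).$$
This bid determines $(J_i,\zeta_i)$. The auctioneer reads any bid that is not of this form as $(1,0)$. The odd and even binary digits of $\zeta_i$ define two independent uniform variables $\zeta_i'$ and $\zeta_i''$, taken modulo 1.

**Step 3: The announcement.** Encode a numerical instruction by letting $c_i$ equal that number. Encode "low" by $c_i=\varepsilon\xi_i$, where the $\xi_i$ are fresh independent uniform variables on $[0,1)$. Fix a Borel map $\Psi$ that sends a uniform variable on $[0,1)$ to a vector with the law of $(c_1,\dots,c_n)$.

After stage 1, the auctioneer computes
$$\theta=\sum_j\zeta_j'\bmod1,\qquad c=\Psi(\theta),$$
and announces $c_j+\zeta_j''\bmod 1$ for every $j$. Player $i$ recovers $c_i$. Her target is $c_i$ if $c_i>\varepsilon$, and otherwise it is
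$$\varepsilon W\big(2^{-J_i}(1+\xi_i)\big).$$

The variables $2^{-J_i}(1+\xi_i)$ are independent and uniform on $(0,1)$, so the targets have the law of Step 1. Each target also exceeds its owner's stage 1 bid. The audit and the later strategies are those of Section A.2. Every message is public and is a deterministic function of the bids.

**Step 4: Incentives.** Fix any stage 1 bid of player $i$. Then $\theta$ is uniform, and $\theta$, $(J_j)_{j\ne i}$ and $(\zeta_j'')_{j\ne i}$ are independent. The entries announced for her rivals are therefore independent of $\theta$ and $(J_j)_{j\neq i}$. She learns $c_i$ and nothing further about their targets. The joint law of $c_i$ and their targets does not depend on her bid.

From stage 2 on, the argument of Section A.2 applies. Her expected payoff from meeting her target is zero if the instruction is "low", whatever $J_i$ is. Otherwise it depends only on $c_i$. All stage 1 bids of the prescribed form thus give her the same payoff. Any other bid gives no more, because it can only prevent her from meeting her target. ∎

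### A.5 Proof of Theorem 2

**Part 1.** Let player $n$ bid zero. Let each player $j<n$ bid independently and uniformly on $[v_{j+1},v_j]$, which may be a single point. Player $j$ then receives $v_j$ almost surely.

Raising her total to $z\le v_j$ gains nothing. If $z\in(v_{m+1},v_m]$ for some $m<j$, her expected prize becomes
$$v_{m+1}+d_m\cdot\frac{z-v_{m+1}}{d_m}=z.$$
The gain $z-v_j$ is at most the cost $z-b_j$. Totals above $v_1$ bring no further gain. So the distribution is stable. Its rent is $\sum_jd_j/2=v_1/2$, and Proposition 1 implements it.

**Part 2.** Let $M(z)$ count the players whose totals are below $z$, and let
$$I(z)=\mathbb E\sum_i\max\{z-b_i,0\}=\int_0^z\mathbb EM(y)\,dy.$$
Let $\Gamma$ be the continuous function on $[0,n]$ that vanishes on $[0,1]$ and has slope $s\,d_{n-s}$ on $[s,s+1]$ for $s=1,\dots,n-1$. By hypothesis, $\Gamma$ is convex.

Suppose $z$ is not an atom of any total bid. When $m$ players are below $z$, any one of them would obtain $v_{n-m+1}$ by raising her total to $z$. Their gains in prize value sum to $\sum_{s<m}s\,d_{n-s}=\Gamma(m)$. Stability and Jensen's inequality give, for almost every $z$,
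$$\Gamma(I'(z))\le\mathbb E\,\Gamma(M(z))\le I(z).$$

Put $g(y)=\max\{m\in[0,n]:\Gamma(m)\le y\}$, so that $I'\le g(I)$. Since $I(0)=0$ and $I(z)\to\infty$,
$$\mathbb E\sum_ib_i=\int_0^\infty(n-I')\,dz\ \ge\ \int_0^\infty\Big(\frac n{g(I)}-1\Big)I'\,dz=\int_0^\infty\Big(\frac n{g(y)}-1\Big)dy .$$
Substituting $y=\Gamma(m)$ shows that the last integral equals
$$\sum_{s=1}^{n-1}s\,d_{n-s}\Big(n\ln\big(1+\tfrac1s\big)-1\Big)\ \ge\ \sum_{s=1}^{n-1}d_{n-s}\Big(n-s-\frac n{2s}\Big).$$
Here we used $\ln(1+x)\ge x-x^2/2$. Finally, $\sum_s(n-s)d_{n-s}=V$, which gives the bound. ∎

### A.6 Proof of Proposition 4

Write $x_i$ for player $i$'s stage 1 bid.

**Part 1.** Player 1 bids $\frac14,\frac12,\frac34$ with probabilities $\frac7{22},\frac8{22},\frac7{22}$. Player 2 bids $0$ and $\frac12$ with probabilities $\frac79$ and $\frac29$.

The auctioneer announces $A$, announces $B$, or publishes both bids, with probabilities proportional to the entries in the relevant row below. Dividing the entries by 198 gives the joint distribution of bids and messages. Any pair of bids outside the table is published.

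| $(x_1,x_2)$ | $A$ | $B$ | Publish |
|---|---|---|---|
| $(1/4,\,0)$ | 7 | 0 | 42 |
| $(1/2,\,0)$ | 14 | 6 | 36 |
| $(3/4,\,0)$ | 7 | 42 | 0 |
| $(1/4,\,1/2)$ | 14 | 0 | 0 |
| $(1/2,\,1/2)$ | 14 | 2 | 0 |
| $(3/4,\,1/2)$ | 0 | 14 | 0 |

We now describe stage 2 and check optimality. After $A$ or $B$, totals above 1 give negative payoffs, so we consider only totals $z\le1$.

*After $A$.* A player who bid $\frac12$ raises her total to a uniform point of $(\frac12,1)$. Any other player adds nothing.

* Either player, having bid $\frac12$, wins with probability $z$ at any $z\ge\frac12$. She earns zero.
* Player 2, having bid $0$, faces a distribution function equal to $0$ below $\frac14$, to $\frac14$ on $[\frac14,\frac12]$, to $z-\frac14$ on $[\frac12,\frac34)$, and to $z$ on $[\frac34,1]$. Adding nothing is optimal.
* Player 1, having bid $\frac14$, wins with probability $\max\{\frac13,\frac{4z-1}3\}$. Adding nothing is optimal and earns $\frac1{12}$.
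* Player 1, having bid $\frac34$, wins for sure and earns $\frac14$.

*After $B$.* Player 2, if she bid $\frac12$, raises her total to a uniform point of $(\frac34,1)$. Player 1, if she bid $\frac34$, does the same with probability $\frac27$. In all other cases the players add nothing. Note that the two bids are independent given $B$.

* Player 1's total is $\frac12$ with probability $\frac18$, is $\frac34$ with probability $\frac58$, and is otherwise uniform on $(\frac34,1)$. Player 2 therefore wins with probability at most $z$, with equality at the totals she uses. She earns zero.
* Player 1 wins with probability $\max\{\frac34,z\}$. Her play is optimal, and earns $\frac14$ if she bid $\frac12$ and zero if she bid $\frac34$.

*After publication.* On the equilibrium path $x_2=0$, and the players use the head-start equilibrium of [11, 16]. Each adds nothing with probability $x_1$ and otherwise chooses a uniform total in $(x_1,1)$. Both earn zero. Off the path, they use an equilibrium from Lemma 2 and earn at most zero.

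*Stage 1.* Both of player 2's bids yield zero. Player 1's three bids yield
$$\frac{21}{63}\cdot\frac1{12},\qquad \frac8{72}\cdot\frac14,\qquad \frac7{63}\cdot\frac14,$$
each of which equals $\frac1{36}$. Any other stage 1 bid is published and yields at most zero.

**Part 2.** Suppose that a sequence of two-stage equilibria has rents tending to $kL(\nu)$. In each of them, stage bids are at most 1 almost surely. Along a subsequence, the laws of $(x,b)$ converge weakly and the payoffs converge to limits $u_i$. By Lemma 1, each $P_i$ is continuous almost everywhere under the limit law. Two equilibrium conditions pass to this limit.

First, each player is indifferent among the stage 1 bids she uses. Testing against continuous functions of $x_i$ gives
$$\mathbb E[P_i(b)-b_i\mid x_i]=u_i. \tag{7}$$

Second, let $f(x_i,b_i)\ge x_i$ and $\alpha(b_i)\in[0,1]$ be continuous. Player $i$ can replace her total by $f$ with probability $\alpha$. Let $m_i$ be the $k$-th highest rival total. Her prize after this change is at least $\mathbf 1\{f>m_i\}$, which is lower semicontinuous. Hence, in the limit,
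$$\mathbb E\Big[\alpha(b_i)\big(\mathbf 1\{f>m_i\}-f-P_i(b)+b_i\big)\Big]\le0. \tag{8}$$

Taking $f=b_i+\eta'$ and letting $\eta'\downarrow\eta$ shows that the limit law of $b$ is stable. Its rent is $kL(\nu)$. By Proposition 2, all losers bid less than $a$, and the winning bid has a density with positive mass above $a$.

Now take $\alpha=1$ and $f=\min\{b_i,\max\{x_i,a\}\}$. Almost surely this change costs player $i$ no prize, so (8) forces $f=b_i$. Thus $b_i=x_i$ whenever $b_i>a$. The events $\{b_i>a\}$ and $\{x_i>a\}$ therefore coincide, and on them player $i$ earns $1-x_i$. By (7), $x_i=1-u_i$ there.

Total bids above $a$ thus take only finitely many values. This contradicts the fact that the winning bid has a density with positive mass above $a$. ∎
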